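# When to start treatment in continuous time: minimax regret and the roughness of the biomarker

Claude

*Autonomous unpublished manuscript*

### Summary

Many treatments are started when a biomarker reaches a threshold. We ask how well the best threshold can be learned from observational data in an illness–death model with time-dependent confounding. Treatment is initiated with a hazard, so nobody is treated exactly when a given rule prescribes. We determine the minimax rates for the survival probability under a rule and for the regret of the selected rule. The rates depend on the roughness of the biomarker as it passes a threshold. Under a parametric dynamic marginal structural model and a Lipschitz effect of delay, the optimal estimation rate is $n^{-1/2}$ for a differentiable biomarker, $n^{-2/5}$ for a Brownian one and $n^{-1/3}$ for one that moves by jumps. When survival is only assumed to be smooth in the threshold, the regret has two regimes and is largest at a critical roughness. The lower bounds hold even when the law of the biomarker and the treatment hazard are known. They are attained by treatment windows that shrink at an explicit rate. We also give confidence intervals and a debiased procedure for an estimated hazard.

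## 1 Introduction

Evaluating a time-dependent treatment is usually a step towards deciding when to start it. A well-known example is antiretroviral therapy, where one compares rules of the form "start when the CD4 count first falls below $c$" (Cain et al., 2010). The standard tool is a dynamic marginal structural model, in which the mean outcome under rule $c$ is a parametric function of $c$ (van der Laan & Petersen, 2007; Orellana et al., 2010). On a fixed time grid, the parameters and the best threshold can be estimated at the root-$n$ rate. Nie et al. (2021) give regret bounds for more general when-to-treat rules, also on a grid. These results need a positive probability of being treated at the prescribed time. That probability is zero when treatment is initiated with a hazard.

Several continuous-time methods are related to this problem. Rytgaard et al. (2022) intervene on decisions taken at naturally occurring times, while Rytgaard & van der Laan (2025) and Zhao et al. (2026) rescale the treatment hazard. Ryalen et al. (2026) study identification of dynamic regimes, and Hu & Hogan (2019) estimate threshold rules by inverse weighting. Johnson & Tsiatis (2005) obtain root-$n$ inference under a parametric model when the rules are indexed by time itself.

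Our starting point is Martinussen, Knudsen & Rytgaard (2026). They note that the risk under treatment at a fixed time is not pathwise differentiable, and replace it by the risk under treatment within a window. This leaves open how well the exact rules can be evaluated and optimized, and how wide the window should then be. For one rule in isolation, the analogy with a continuous dose suggests the usual regression rate (Kennedy et al., 2017; Kallus & Zhou, 2018). For a family of rules, the question is how much one threshold can borrow from the others. We are not aware of earlier minimax results on this question in continuous time.

We answer it by matching upper and lower bounds, for a general covariate history. A threshold rule can only start treatment when the biomarker sets a new record. Pooling over thresholds therefore spreads the treatment time over the set of record times and no further. This set has positive length for a differentiable biomarker, has dimension $1/2$ for Brownian motion, and is finite for a biomarker updated at visits. Its dimension enters the optimal rate. In particular, the root-$n$ theory of dynamic marginal structural models fails for diffusions, even with a correct model and a known treatment hazard.

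The main difficulty lies in the lower bounds. The alternatives must be concentrated near a random fractal set, be adapted to the history, and still give a survival probability that is smooth, or exactly parametric, in the threshold.

## 2 Threshold rules in the illness–death setting

### 2.1 Preamble

The states are 0 (untreated), 1 (treated) and 2 (dead), and follow-up is on $[0,\tau]$. Let $\mathcal H_t$ be the history of covariates and vital status that would unfold without treatment. We assume that this filtration satisfies the usual conditions. Let $T_0$ be the corresponding time of death.

The treatment hazard $\alpha_{01}$ is $\mathcal H_t$-predictable. It lies in $[\lambda^{-1},\lambda]$ up to $T_0$, for some $\lambda>1$, and is zero afterwards. Given $\mathcal H_\tau$, the treatment time $U$ has survival function and density
$$
S_{01}(u)=\exp\Big\{-\int_0^u\alpha_{01}(t)\,dt\Big\},\qquad g(u)=\alpha_{01}(u)S_{01}(u).
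$$
Put $\delta=I(U\le\tau)$ and $Y=I(T>\tau)$, where $T$ is the actual time of death. If $\delta=0$, then $Y=I(T_0>\tau)$. If $\delta=1$, then
$$
P(Y=1\mid\mathcal H_\tau,U)=m(U),
$$
where $m$ is an optional process with values in $[0,1]$ that vanishes from $T_0$ onwards. Thus $m(u)$ is the survival probability when treatment starts at $u$, given the history at that time.

We observe $n$ independent copies of $O$, which consists of the history up to $U\wedge T\wedge\tau$, this exit time, $\delta$ and $T\wedge\tau$. The continuation of the untreated history after treatment or death is only a device for describing the law of $O$. We take $\alpha_{01}$ as known until Section 4, where censoring is also discussed.

Rules may start treatment up to a time $\tau_0<\tau$. We assume that $P(T_0>\tau\mid\mathcal H_{\tau_1})\le1-\lambda^{-1}$ for some $\tau_1\in(\tau_0,\tau)$. This holds for large $\lambda$ if the hazard of death in state 0 is bounded below.

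### 2.2 Defining the intervention

The biomarker $X$ is an adapted process with right-continuous paths and left limits. It is scaled so that the thresholds of interest form the interval $J=[0,1]$. For $t\ge0$, let
$$
R(t)=\sup_{u\le t\wedge\tau_0}X(u),\qquad \sigma_c=\inf\{t\ge0:R(t)\ge c\}\in[0,\tau_0]\cup\{\infty\}.
$$
Rule $c$ starts treatment at $\sigma_c$, and never if $\sigma_c=\infty$. Its survival probability is
$$
\psi(c)=E\{m(\sigma_c)I(\sigma_c<\infty)\}+P(\sigma_c=\infty,\,T_0>\tau).
$$
The fixed-time intervention of Martinussen et al. (2026) corresponds to $X(t)=t$. As in their work, the causal reading requires that intervening on the observed treatment hazard is causally valid.

Let $C^\beta(M)$ be the Hölder ball of functions whose derivatives of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $M$, the last one being $(\beta-\ell)$-Hölder with constant $M$. For $\beta\ge1$, we write $m\in\mathcal M_\beta$ if there is a process $Z$ with paths in $C^\beta(M)$, not necessarily adapted, such that
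$$
m(\sigma)=E\{Z(\sigma)\mid\mathcal H_\sigma\}\quad\text{for all stopping times }\sigma\le\tau. \tag{1}
$$
In other words, $m$ is the optional projection of $Z$. This makes the effect of a delay smooth on average, while the paths of $m$ may be rough.

For $\beta=1$ it suffices that $m$ is a martingale plus a process with bounded derivative $\dot m$, since we may take $Z(u)=m(\tau)-\int_u^\tau\dot m$. With only baseline covariates $L$, we may take $Z(u)=I(T_0>\tau)S_{02}(u|L)S_1(\tau|u,L)/S_{02}(\tau|L)$, where $S_{02}$ and $S_1$ are the survival functions without and after treatment.

Put $J_0=[1/4,3/4]$. For $2\le p<\infty$, let $\mathcal M_{\beta,p}$ consist of those $m\in\mathcal M_\beta$ for which $\psi\in C^p(M)$ on $J$ and, for some $c^*\in J_0$,
$$
(c^*-c)\psi'(c)\ge\kappa(c-c^*)^2,\qquad c\in J. \tag{2}
$$
Here $\kappa>0$ is fixed. We use $p=\infty$ for a dynamic marginal structural model. The Hölder condition on $\psi$ is then replaced by $\psi\in\mathcal L$, where $\mathcal L$ is a finite-dimensional space of twice continuously differentiable functions that contains the quadratics. In both cases the regret $\psi(c^*)-\psi(c)$ is of exact order $(c-c^*)^2$.

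### 2.3 The roughness of the biomarker

We say that the biomarker has index $\gamma\in[0,1]$ if there is a constant $C_0$ such that, for $0<b\le1$ and $c\le c'$ in $J$,

**(A1)** $\quad E[\{R(\sigma_c+b)-c\}\wedge1;\ \sigma_c<\infty]\le C_0b^\gamma$;

**(A2)** $\quad E[(\sigma_{c'}-\sigma_c)\wedge b;\ \sigma_c<\infty]\le C_0(c'-c)b^{1-\gamma}$.

Together these say that, within time $b$ of passing a threshold, the biomarker climbs a further distance of order $b^\gamma$. For the lower bounds we also need a part of the population in which further progress does not depend on the level reached.

**(A3)** There are $0<t_1<t_2\le\tau_0$, $a\in(0,1/2]$ and a probability measure $\tilde P$ on $\mathcal H_\tau$ with bounded density $\Lambda=d\tilde P/dP$, under which:

- $T_0>\tau$ almost surely;
- $\xi=R(t_1)$ is uniform on $[-a,1]$;
- $B(t)=R(t)-R(t_1)$, $t\in[t_1,t_2]$, is independent of $\xi$, and $0<B(t_2-)\le B(t_2)\le a$.

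**Example.** Let $X(t)=X(0)+V(t)$. Suppose that $X(0)$ is independent of $V$ and has a bounded density $q$, continuous and positive on $(-\infty,0]$ and zero elsewhere. Let $P(T_0>\tau\mid X)$ be bounded away from zero. Write $\bar V$ for the running maximum of $V$, and suppose that, for some $t_1,t_2$ and $v_0$, the event
$$
F_0=\{1\le\bar V(t_1)\le v_0,\ \ \bar V(t_1)<\bar V(t_2-)\le\bar V(t_2)\le\bar V(t_1)+1/2\}
$$
has positive probability. Then (A3) holds with $a=1/2$ and
$$
\Lambda\propto\frac{I\{F_0,\ -1/2\le R(t_1)\le1,\ T_0>\tau\}}{q\{X(0)\}P(T_0>\tau\mid X)}.
$$
Set $R(t)=R(0)$ for $t<0$. If $\sigma_c\le t<\sigma_{c'}\wedge(\sigma_c+b)$, then $c\le R(t)<c'$ and $R(t-b)<R(t)$. The last event depends on $V$ only. Integrating out $X(0)$ shows that the left side of (A2) is at most
$$
\|q\|_\infty(c'-c)\int_0^{\tau_0+1}P\{R(t-b)<R(t)\}\,dt. \tag{3}
$$

(i) If $V$ is Lipschitz with a fixed constant, then $\gamma=1$. Here (A1) is immediate and (A2) follows from (3).

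(ii) If $V$ is piecewise constant with a finite expected number of jumps, then $\gamma=0$. Here (A1) is trivial and the integral in (3) is $O(b)$.

(iii) If $V$ is Brownian motion with any drift, then $\gamma=1/2$. More generally, let $\bar V$ be continuous, with passage times forming a possibly killed subordinator whose Laplace exponent satisfies $\Phi(x)\asymp x^\gamma$ for $x\ge1$; see Bertoin (1996, Ch. VII). The time $\rho_h$ needed to climb a further distance $h$ satisfies $E(e^{-\rho_h/b})=e^{-h\Phi(1/b)}$, so
$$
P(\rho_h\le b)\le e^{1-h\Phi(1/b)},\qquad E(\rho_h\wedge b)\le2bh\Phi(1/b).
$$
Integrating the first bound over $h$ gives (A1). The second gives (A2), because the deadline $\tau_0$ adds at most $bP\{c\le R(\tau_0)<c'\}\le\|q\|_\infty b(c'-c)$. Inverses of stable subordinators give every $\gamma\in(0,1)$.

Conditions (A1)–(A3) are preserved by a change of measure with density bounded away from zero and infinity. By Girsanov's theorem, they therefore hold with $\gamma=1/2$ for a diffusion with constant volatility and drift $\varphi'(X)$, where $\varphi,\varphi',\varphi''$ are bounded and continuous. $\square$

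## 3 Treat when the biomarker reaches $c$

We first show that a parametric model need not restore the root-$n$ rate. None of (A1)–(A3) is required for this.

**Theorem 3.1.** *Let $F$ be the event that $T_0>\tau$, $\sigma_1<\infty$ and the closure of $\{\sigma_c:c\in J\}$ has Lebesgue measure zero. Suppose that $P(F)>0$ and $M\ge2$. Then, for every $\beta\ge1$ and $c\in J$,*
$$
n^{1/2}\inf_{\hat\psi}\sup_mE|\hat\psi-\psi(c)|\to\infty,
$$
*even if the supremum is restricted to those $m\in\mathcal M_\beta$ for which $\psi$ is constant on $J$.*

The null-set condition holds for every continuous semimartingale with nonvanishing volatility, by the occupation formula applied to $R-X$.

### 3.1 Estimation with a treatment window

A passage time is not known in advance, so we open a window of width $b$ at $\sigma_c$. Let $k$ have bounded variation, vanish outside $(0,1)$, integrate to one and have vanishing moments of orders $1\le j<\beta$. Put $k_b(u)=k(u/b)/b$ and
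$$
\Gamma(x)=Y\Big\{\delta\,\frac{k_b(U-\sigma_x)}{g(U)}+(1-\delta)\frac{I(\sigma_x=\infty)}{S_{01}(\tau)}\Big\},\qquad x\in J.
$$
This is a function of $O$. For $\beta=1$ we may take $k$ uniform. Then $E\Gamma(x)$ is the survival probability when treatment starts at a uniformly distributed time in the window, as in the grace-period regimes of Cain et al. (2010).

Next we pool over thresholds by setting
$$
D(c)=\int_J\Gamma(x)\nu_c(x)\,dx.
$$
For $p<\infty$, we take $\nu_c(x)=w^{-1}K\{(x-c)/w\}$. Here $K$ is continuously differentiable, is supported on $[-1,1]$, integrates to one and has vanishing moments of orders $1\le j<p$. For $p=\infty$, we take the reproducing kernel of $\mathcal L$ in $L^2(J)$, so that $\int f\nu_c=f(c)$ for $f\in\mathcal L$.

We estimate $\psi(c)$ by the sample mean $\mathbb P_nD(c)$. For $p=\infty$, this is an inverse-weighted least squares fit of the marginal structural model. To select a threshold, let $D_i'$ be the derivative of $D$ computed from $O_i$, and put
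$$
c_1=\tfrac12,\qquad c_{i+1}=\Pi_{J_0}\Big\{c_i+\frac{2D_i'(c_i)}{\kappa(i+1)}\Big\},\qquad \hat c=c_{n+1}, \tag{4}
$$
where $\Pi_{J_0}$ is projection onto $J_0$. Recursions of this kind were developed for regression by Härdle & Nixdorf (1987) and Nazin et al. (1992).

### 3.2 Minimax rates

Define
$$
\theta=\min(\gamma,\beta/p),\qquad \eta=\frac{\beta-\theta}{p-1},
$$
with $\theta=\eta=0$ when $p=\infty$. The following is our main result.

**Theorem 3.2.** *Fix the law of the untreated history and the treatment hazard, and assume (A1)–(A3). Let $\beta\ge1$ and $2\le p\le\infty$, with $p\ge\beta$ if $\gamma=1$. There is $\kappa_0>0$ such that, for $M\ge2$, $0<\kappa\le\kappa_0$ and $c\in J_0$,*
$$
\inf_{\hat\psi}\sup_{m\in\mathcal M_{\beta,p}}E|\hat\psi-\psi(c)|\ \asymp\ n^{-\beta/(2\beta+1-\gamma+\theta)}, \tag{5}
$$
$$
\inf_{\hat c}\sup_{m\in\mathcal M_{\beta,p}}E\{\psi(c^*)-\psi(\hat c)\}\ \asymp\ r_n=n^{-2(\beta-\theta)/(2\beta+1-\gamma+\eta)}. \tag{6}
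$$
*The infima are over all estimators, with $\hat c$ taking values in $J$.*

*Rate (5) is attained by $\mathbb P_nD(c)$ with $b=n^{-1/(2\beta+1-\gamma+\theta)}$ and $w=b^{\beta/p}$. Rate (6) is attained by (4) with $b=n^{-1/(2\beta+1-\gamma+\eta)}$ and $w=b^\eta$. These upper bounds need only (A1) and (A2), and hold for all $M,\kappa>0$.*

Table 1 displays the rates for a Lipschitz effect of delay.

| Model for $\psi$ | Loss | Differentiable, $\gamma=1$ | Brownian, $\gamma=1/2$ | Jumps, $\gamma=0$ |
|---|---|---|---|---|
| Parametric | Error in $\psi(c)$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-1/3}$ |
| Parametric | Regret | $n^{-1}$ | $n^{-4/5}$ | $n^{-2/3}$ |
| $p=2$ | Error in $\psi(c)$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $p=2$ | Regret | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/2}$ |

*Table 1: Minimax rates when $\beta=1$.*

In the parametric model, the informative treated patients are those treated within time $b$ of a record. Their number is of order $nb^{1-\gamma}$. Balancing the resulting standard error against the bias $b^\beta$ gives (5), which is the root-$n$ rate exactly when $\gamma=1$.

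For finite $p$ there are two regimes. If $\gamma\ge\beta/p$, the pooled rules treat a patient at different times, and pooling increases the effective sample size. If $\gamma<\beta/p$, neighbouring rules treat most patients at nearly the same time. Pooling then does not improve the rate for $\psi(c)$, but much of the bias and noise cancels when two rules are compared. The regret exponent decreases in $\gamma$ up to $\beta/p$ and increases afterwards. For example, with $p=2$ and a jump biomarker, the regret is of order $n^{-1/2}$, although $\psi(c)$ can only be estimated at rate $n^{-1/3}$.

Despite the nonstandard rates, ordinary Wald intervals are valid when the window is somewhat narrower than the optimal one.

**Theorem 3.3.** *Let $m\in\mathcal M_\beta$ and $\psi\in\mathcal L$, and use the kernel $\nu_c$ for $p=\infty$. Assume (A1) and (A2) with $\gamma<1$, that $P(\sigma_1<\infty,T_0>\tau)>0$, and that $m$ is bounded away from zero before $T_0$. Then $\operatorname{var}D(c)\asymp b^{\gamma-1}$ as $b\to0$. If $nb^{1+\gamma}\to\infty$ and $nb^{2\beta+1-\gamma}\to0$, then*
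$$
n^{1/2}\{\mathbb P_nD(c)-\psi(c)\}/s_n\to N(0,1)
$$
*in distribution, where $s_n^2$ is the sample variance of $D(c)$.*

All proofs are in the Appendix.

## 4 Setting with an unknown treatment hazard

For a weight function $\nu$ on $J$, put
$$
W(u)=\int k_b(u-\sigma_x)\nu(x)\,dx,\qquad W_\infty=\int I(\sigma_x=\infty)\nu(x)\,dx,
$$
so that
$$
D_\nu=\int\Gamma(x)\nu(x)\,dx=Y\Big\{\delta\frac{W(U)}{g(U)}+(1-\delta)\frac{W_\infty}{S_{01}(\tau)}\Big\}. \tag{7}
$$
In this section $\nu=\partial\nu_c/\partial c$, which gives $D_\nu=D'(c)$.

Let $\alpha_{01}^n$ be an estimated hazard obeying the same bounds as $\alpha_{01}$. Let $S_{01}^n$ and $D_\nu^n$ be the corresponding plug-in quantities, and put $M_{01}^n(t)=I(U\le t)-\int_0^{t\wedge U}\alpha_{01}^n(u)\,du$. For $u<T_0$, define
$$
h(u)=\frac{W(u)m(u)}{\alpha_{01}^n(u)}-E\Big\{\int_u^\tau W(t)m(t)\,dt+W_\infty I(T_0>\tau)\ \Big|\ \mathcal H_u\Big\}.
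$$
Let $h_n$ be a predictable estimate of $h$; both depend on $c$. The standard augmentation (Tsiatis, 2006) gives
$$
D_\nu^{os}=D_\nu^n-\int_0^\tau\frac{h_n(u)}{S_{01}^n(u)}\,dM_{01}^n(u).
$$

**Theorem 4.1.** *Assume (A1), (A2) and $m\in\mathcal M_{\beta,p}$. Let $\alpha_{01}^n$ and $h_n$ be fitted on an independent sample. Run (4) with $D_\nu^{os}$ in place of $D'(c)$, using the bandwidths given for (6). Conditionally on the training sample,*
$$
E\{\psi(c^*)-\psi(\hat c)\}\le C\Big\{r_n+\sup_{c\in J_0}\mathrm{Rem}_n(c)^2+\frac1n\sup_{c\in J_0}E\int_0^\tau h_n(u)^2du\Big\},
$$
*where*
$$
\mathrm{Rem}_n(c)=E\int_0^{\tau\wedge T_0}\frac{S_{01}(u)}{S_{01}^n(u)}\{\alpha_{01}(u)-\alpha_{01}^n(u)\}\{h(u)-h_n(u)\}\,du.
$$
*With $h_n=0$, the rate $r_n$ is attained whenever $\|\alpha_{01}^n-\alpha_{01}\|_\infty=O(b^\beta)$.*

Since $b^\beta\ge n^{-1/2}$, root-$n$ uniform accuracy of the hazard always suffices. The remainder is a product of two errors, so a slower hazard estimator can be offset by a good estimate of $h$. The last term in the bound is $O(r_n)$ when the second moment of $h_n$ is of no larger order than that of $h$.

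**Remark.** Suppose that there is right censoring at random with a known bounded hazard. Replace $Y$ by the indicator of being alive and uncensored at $\tau$, divided by the censoring survival probability along the observed history. The means of the variables (7) are unchanged, and their second moments grow by at most a constant factor. Censoring cannot reduce the minimax risk, so Theorem 3.2 continues to hold.

## 5 Concluding remarks

The treatment window of Martinussen et al. (2026) was introduced to obtain a regular estimand. Theorem 3.2 shows that a one-sided window of shrinking width also gives rate-optimal procedures for the exact rules. The choice of biomarker matters as well. A moving average of a bounded biomarker has Lipschitz paths, so rules based on it can be root-$n$ estimable under a parametric model when rules based on the raw values are not.

Some questions remain. Our bandwidths use $\beta$, $p$ and $\gamma$, the recursion uses $\kappa$, and we have not studied adaptation or finite-sample performance. When $\gamma=1$ and $\beta>p$, we prove only the upper bound in (6). A biomarker with both a diffusion component and upward jumps need not have a single index. Finally, the regret is measured against the best threshold rule, and families with several parameters require a separate analysis.

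## Appendix

Constants $C$ do not depend on $n$, $b$, $w$ or $m$, and $x\gtrsim y$ means $x\ge y/C$. We take $n$ large, so that $b$ is small. The processes $Z$, $z_i$, $\zeta$ and $e$ below are set to zero at time $\infty$. We begin with three lemmas.

**Lemma A.1.** *Assume (A1), (A2) and $m\in\mathcal M_\beta$. Let $\nu$ vanish outside a subinterval of $J$ of length $2w$, with $|\nu|\le1/w$. Put $\mathsf v=E(\int W^2+W_\infty^2)$.*

*(a) We have $|ED_\nu-\int\psi\nu|\le Cb^\beta$, $\ ED_\nu^2\le C\mathsf v$ and $\mathsf v\le Cb^{-1}\min(1,b^\gamma/w)$.*

*(b) If also $\int\nu=0$, then, with $\varrho=\min(1,w/b^\gamma)$,*
$$
\Big|ED_\nu-\int\psi\nu\Big|\le Cb^\beta\varrho,\qquad E\Big(\int|W|+|W_\infty|\Big)\le C\varrho,\qquad \mathsf v\le C\varrho/b.
$$

*Proof.* Conditioning on $\mathcal H_\tau$ gives
$$
E\Gamma(x)=E\int k_b(u-\sigma_x)m(u)\,du+P(\sigma_x=\infty,T_0>\tau).
$$
Since $k_b(u-\sigma_x)$ is $\mathcal H_u$-measurable, (1) lets us replace $m$ by $Z$ here and in $\psi(x)$. Hence
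$$
E\Gamma(x)-\psi(x)=Ee(\sigma_x),\qquad e(t)=\int k_b(u)Z(t+u)\,du-Z(t)\quad(t\le\tau_0).
$$
Taylor's formula gives $|e|\le Cb^\beta$, which proves the first bound in (a). The second follows from (7), because $g$ and $S_{01}$ are bounded below before death.

For $x<x'$, the integral $\int|k_b(u-\sigma_x)k_b(u-\sigma_{x'})|\,du$ is at most $C/b$. It vanishes unless $\sigma_x<\infty$ and $x'\le R(\sigma_x+b)$. Therefore, by (A1),
$$
E\int W^2\le\frac C{w^2b}\int_{\operatorname{supp}\nu}E[\{R(\sigma_x+b)-x\}\wedge2w;\ \sigma_x<\infty]\,dx\le\frac Cb\min(1,b^\gamma/w).
$$
The right side is bounded away from zero and $|W_\infty|\le2$, so (a) follows.

For (b), the bounds with $\varrho$ replaced by 1 are immediate. Let $x_0$ be the left endpoint of the supporting interval, and put $d(x)=I(\sigma_{x_0}<\infty)\{(\sigma_x-\sigma_{x_0})\wedge b\}$. By (A2), $Ed(x)\le Cwb^{1-\gamma}$ on this interval.

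The function $e$ is Lipschitz with constant $Cb^{\beta-1}$. This is clear for $\beta=1$, and follows from Taylor's formula for $Z'$ otherwise. Together with $|e|\le Cb^\beta$ and the bounded variation of $k$, this gives
$$
|e(\sigma_x)-e(\sigma_{x_0})|\le Cb^{\beta-1}d(x),
$$
$$
\int|k_b(u-\sigma_x)-k_b(u-\sigma_{x_0})|\,du+|I(\sigma_x=\infty)-I(\sigma_{x_0}=\infty)|\le Cd(x)/b.
$$
Because $\int\nu=0$, the terms at $x_0$ may be subtracted inside every integral against $\nu$. This proves the first two bounds in (b). The third follows from the second, since $|W|$ and $|W_\infty|$ are at most $C/b$. $\square$

**Lemma A.2.** *Let $z_0,z_1$ be $\mathcal H_\tau$-measurable processes with paths in $C^\beta\{1/(2\lambda)\}$, vanishing unless $T_0>\tau$ and $u\le\tau_1$. Let $m_i$ be the optional projection of $I(T_0>\tau)+z_i$, and let $M\ge2$. Then $m_i\in\mathcal M_\beta$ and*
$$
\psi_i(c)=P(T_0>\tau)+Ez_i(\sigma_c).
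$$
*There are laws $P_0,P_1$ of $O$ with these processes $m_i$ whose Kullback–Leibler divergence satisfies*
$$
\mathrm{KL}(P_1^n,P_0^n)\le Cn\,E\int(z_1-z_0)^2du.
$$

*Proof.* Put $\pi(u)=P(T_0>\tau\mid\mathcal H_u)$, which vanishes from $T_0$ onwards. We have $|m_i-\pi|\le\pi/(2\lambda)$, and $m_i=\pi$ after $\tau_1$. Up to $\tau_1$ we have $\pi\le1-\lambda^{-1}$, so $\pi/2\le m_i\le1-(2\lambda)^{-1}$. Hence $m_i\in\mathcal M_\beta$, and (1) gives the formula for $\psi_i$.

For treated patients who die by $\tau$, let the death time be uniform on $(U,\tau)$ under both laws. The two laws then differ only in the Bernoulli distribution of $Y$ after treatment, and
$$
\mathrm{KL}(P_1,P_0)\le E\int_0^{\tau_1}g\,\frac{(m_1-m_0)^2}{m_0(1-m_0)}\,du,
$$
with $0/0=0$. The conditional Cauchy–Schwarz inequality gives $(m_1-m_0)^2\le\pi\,E\{(z_1-z_0)^2\mid\mathcal H_u\}$, and the claim follows. $\square$

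We use this lemma with the two-point bound (Tsybakov, 2009, Theorem 2.2): if $\mathrm{KL}(P_1^n,P_0^n)\le C$, every test errs with probability at least $e^{-C}/4$ under one of the two laws. Any estimator of a real parameter then misses by at least half the separation with that probability.

Under (A3), let $s(y)=\inf\{t\ge t_1:B(t)\ge y\}$ for $0<y\le B(t_2)$. For $c\in J$, we have $t_1<\sigma_c\le t_2$ exactly when $0<c-\xi\le B(t_2)$, and then $\sigma_c=s(c-\xi)$. Under $\tilde P$, the variable $c-\xi$ is independent of $B$ and uniform on an interval containing $[0,a]$. Thus, for bounded measurable $G$,
$$
\tilde E\{G(c-\xi,B);\ t_1<\sigma_c\le t_2\}=\frac1{1+a}\tilde E\int_0^{B(t_2)}G(y,B)\,dy. \tag{8}
$$
When $b$ divides $t_2-t_1$, let $u_j=t_1+jb$ and call the intervals $(u_j,u_{j+1}]\subset(t_1,t_2]$ cells. The rise of an interval is the increment of $B$ over it. A cell is occupied if its rise is positive, and $N_b$ is the number of occupied cells.

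**Lemma A.3.** *Assume (A1) and (A2), and for (b) and (c) also (A3).*

*(a) The set $\bigcup_{x\in J}(\sigma_x,\sigma_x+b)$ has expected length at most $Cb^{1-\gamma}$.*

*(b) We have $\tilde EN_b\le Cb^{-\gamma}$.*

*(c) Let $\Delta_j$ be the rises of disjoint, possibly random, intervals $(u,u']\subset(t_1,t_2]$ of length at most $b'\le1$. Then $\tilde E\sum_j\Delta_j^2\le C(b')^\gamma$.*

*Proof.* (a) Restrict $x$ to a dyadic grid $0=x_0<\dots<x_N=1$. The union then has length at most
$$
b+\sum_{j<N}I(\sigma_{x_j}<\infty)\{(\sigma_{x_{j+1}}-\sigma_{x_j})\wedge b\},
$$
whose mean is at most $b+C_0b^{1-\gamma}$ by (A2). As the grid is refined, these sets increase to the full union, because $x\mapsto\sigma_x$ is left-continuous. Monotone convergence gives (a).

(b) The event $\xi\in[0,1/2]$ is independent of $B$ and has $\tilde P$-probability at least $1/3$. On this event each occupied cell contains some $\sigma_x$ with $x\in J$. Choosing one such time in every second occupied cell shows that the set in (a) has length at least $bN_b/2$. Since $\Lambda$ is bounded, (b) follows from (a).

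(c) If $B(u)<y\le B(u')$, then $s(y)+b'\ge u'$. Hence
$$
\tfrac12\sum_j\Delta_j^2\le\int_0^{B(t_2)}\big[B\{(s(y)+b')\wedge t_2\}-y\big]\,dy.
$$
The integrand is at most $a\le1$. By (8), (A1) and the boundedness of $\Lambda$, the right side has $\tilde P$-mean at most $C(b')^\gamma$. $\square$

Fix a smooth function $\phi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\phi(x-j)=1$.

*Proof of Theorem 3.1*

Take $z_0=0$ and $z_1(u)=\epsilon b^\beta I(F)\sum_j\phi(u/b-j)$, where the sum is over those $j$ for which $((j-1)b,(j+1)b)$ contains some $\sigma_x$, $x\in J$. For a small fixed $\epsilon$, Lemma A.2 applies. The sum equals one at every $\sigma_x$, so $\psi_0$ and $\psi_1$ are constant and differ by $\epsilon b^\beta P(F)$.

On $F$, the process $z_1$ is supported within distance $2b$ of a compact null set. Dominated convergence gives $E\int z_1^2=o(b^{2\beta})$. With $b^\beta=Qn^{-1/2}$, the divergence therefore tends to zero, while the separation is $\epsilon P(F)Qn^{-1/2}$. Since $Q$ is arbitrary, the two-point bound proves the theorem. $\square$

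*Proof of Theorem 3.2: upper bounds*

For $p=\infty$, we apply Lemma A.1 with $w=1/2$, and there is no smoothing bias in $c$. For $p<\infty$, the moment conditions on $K$ give
$$
\Big|\int\psi\nu_c-\psi(c)\Big|\le Cw^p,\qquad \Big|\int\psi\,\partial_c\nu_c-\psi'(c)\Big|\le Cw^{p-1}.
$$
With $w\asymp b^{\beta/p}$, Lemma A.1(a) shows that $\mathbb P_nD(c)$ has bias $O(b^\beta)$ and variance $O(n^{-1}b^{\gamma-\theta-1})$. This gives the upper bound in (5).

For (6), note that $\theta=\min(\gamma,\eta)$. Apply Lemma A.1 to a constant multiple of $w\,\partial_c\nu_c$, which integrates to zero. With $w\asymp b^\eta$, uniformly in $c\in J_0$,
$$
|ED'(c)-\psi'(c)|\le b_*=Cb^{\beta-\theta},\qquad ED'(c)^2\le Cw^{-2}b^{|\gamma-\eta|-1}\le v_*=Cb^{\gamma-1-\eta-2\theta}.
$$
Put $d_i=E(c_i-c^*)^2$. Projection does not increase the distance to $c^*$. Using (2) and $2|x|b_*\le\kappa x^2+b_*^2/\kappa$, we obtain
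$$
d_{i+1}\le\frac{i-1}{i+1}d_i+\frac{2b_*^2}{\kappa^2(i+1)}+\frac{4v_*}{\kappa^2(i+1)^2}.
$$
Multiplying by $i(i+1)$ and summing gives
$$
d_{n+1}\le\kappa^{-2}(b_*^2+4v_*/n). \tag{9}
$$
For the stated $b$, both terms are of order $r_n$. The regret is at most $C(\hat c-c^*)^2$, which proves the upper bound in (6). $\square$

*Proof of Theorem 3.2: lower bounds*

**Step 1. Perturbations that act by convolution.** Let $\phi_j\ge0$ be finitely many smooth functions vanishing outside $(t_1,t_2)$, with $\sum_j\phi_j\le1$, and let $\ell_j\in[0,a]$. Both may depend on $B$, but not on $\xi$. For a smooth deterministic $f$, put
$$
\zeta(u)=\sum_j\phi_j(u)f(\xi+\ell_j).
$$
By (8), for every $c\in J$,
$$
\chi(c):=E\{\Lambda\zeta(\sigma_c)\}=\int f(c+x)\,\mu(dx), \tag{10}
$$
where
$$
\mu(dx)=\frac1{1+a}\tilde E\int_0^{B(t_2)}\sum_j\phi_j\{s(y)\}I(\ell_j-y\in dx)\,dy.
$$
The measure $\mu$ does not depend on $c$, has mass at most one and is supported in $[-a,a]$. By Jensen's inequality and integration over $\xi$,
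$$
E\int(\Lambda\zeta)^2du\le C\|f\|_2^2\ \tilde E\sum_j\int\phi_j(u)\,du. \tag{11}
$$

**Step 2. The first hypothesis.** Use a single deterministic function $\phi_0$ that is positive on $(t_1,t_2)$, with $\ell_0=0$. The resulting $\mu$ has positive mass, since $B(t_2-)>0$. Let $\bar x$ be its normalized mean, take $f(x)=-\epsilon_0(x-\bar x-1/2)^2$, and let $z_0=\Lambda\zeta$.

Choose $\epsilon_0\in(0,1/4]$ so small that $z_0$ has paths in $C^\beta\{1/(4\lambda)\}$. By Lemma A.2 and (10),
$$
\psi_0(c)=\text{constant}-\kappa_0(c-1/2)^2
$$
for some $\kappa_0\in(0,1/4]$. Thus $m_0\in\mathcal M_{\beta,p}$ for $\kappa\le\kappa_0$.

The second hypothesis will be $z_1=z_0+\Lambda\zeta$, with a new $\zeta$ built from
$$
f(x)=\epsilon b^\beta v\{(x-c_0)/w\}.
$$
Here $v$ is smooth with compact support, $c_0\in J_0$, and $\epsilon$ is a small constant chosen last. We adjust $b$ by a bounded factor so that it divides $t_2-t_1$.

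In both constructions below, at most two $\phi_j$ are nonzero at any time, their $r$th derivatives are $O(b^{-r})$, and $\sum_j\int\phi_j\le CbN_b$. So $\Lambda\zeta$ has paths in $C^\beta(C\epsilon)$, and Lemma A.2, Lemma A.3(b) and (11) give
$$
\mathrm{KL}(P_1^n,P_0^n)\le Cn\,b^{2\beta+1-\gamma}w. \tag{12}
$$

We shall verify that $\chi\in C^p(C\epsilon)$ if $p<\infty$, and that $\chi$ is affine with slope $O(\epsilon)$ if $p=\infty$. For small $\epsilon$, the function $\psi_1=\psi_0+\chi$ then satisfies $-3\kappa_0\le\psi_1''\le-\kappa_0$ and $|\psi_1'(1/2)|\le\kappa_0/4$. Hence $m_1\in\mathcal M_{\beta,p}$, and the two optimal thresholds differ by at least
$$
|\chi'(1/2)|/(3\kappa_0). \tag{13}
$$

**Step 3. The bound (5), and the bound (6) when $\gamma\ge\beta/p$.** For each interior grid point $u_j$ such that $(u_{j-1},u_{j+1}]$ has rise $\Delta_j>0$, take
$$
\phi_j(u)=\phi\{(u-u_j)/b\},\qquad \ell_j=B(u_j).
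$$
Then $\sum_j\phi_j\{s(y)\}=1$ whenever $t_1+b<s(y)\le t_2-b$. The mass of $\mu$ is therefore at least
$$
\tilde E\{B(t_2-b)-B(t_1+b)\}/(1+a),
$$
which tends to $\tilde EB(t_2-)/(1+a)>0$.

If $\phi_j\{s(y)\}\ne0$, then $y$ and $\ell_j$ both lie in $[B(u_{j-1}),B(u_{j+1})]$. Applying Lemma A.3(c) separately to even and odd $j$ gives
$$
\int|x|\,\mu(dx)\le\tilde E\sum_j\Delta_j^2\le Cb^\gamma.
$$
Let $w=Qb^\theta$ with $Q\ge2$. Since $\theta\le\gamma$, we have $\mu(|x|>w)\le C/Q$. Choose $v$ with $v(x)=2+x$ on $[-1,1]$, and then fix $Q$ large. By (10),
$$
\chi(c_0)\gtrsim\epsilon b^\beta,\qquad \chi'(c_0)\gtrsim\epsilon b^{\beta-\theta}.
$$

If $p<\infty$, then $f$, and hence $\chi$, lies in $C^p(C\epsilon)$, because $p\theta\le\beta$. If $p=\infty$, then $w=Q$ and $|c+x-c_0|\le2\le w$ in (10), so $\chi$ is affine on $J$ with slope $O(\epsilon)$.

Take $b\asymp n^{-1/(2\beta+1-\gamma+\theta)}$, so that (12) is bounded. With $c_0=c$, the two-point bound gives the lower bound in (5). If $\gamma\ge\beta/p$, which includes $p=\infty$, then $\eta=\theta$. With $c_0=1/2$, (13) shows that the optimal thresholds are separated by order $b^{\beta-\theta}$. By (2), the regret is at least $\kappa(\hat c-c^*)^2/2$, and the lower bound in (6) follows.

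**Step 4. The bound (6) when $\gamma<\beta/p$.** Now $p<\infty$, $\gamma<1$ and $\theta=\gamma<\eta$. Take $w=b^\eta$, $c_0=1/2$, and $v$ supported in $[-1,1]$ with $0\le v\le1=v(0)$.

Call a maximal block of consecutive occupied cells a run. A run is interior if it contains neither the first nor the last cell. For each interior run, let $\Delta_j$ be its rise and $\ell_j$ the value of $B$ at its right endpoint. Let $\phi_j$ equal one on the run and decrease smoothly to zero within distance $b/2$ on either side. These functions do not overlap.

The cells adjoining a run are unoccupied, so $\phi_j\{s(y)\}=I(\ell_j-\Delta_j<y\le\ell_j)$. Differentiating (10) gives
$$
\chi'(c)=\frac1{1+a}\tilde E\sum_j\{f(c+\Delta_j)-f(c)\}. \tag{14}
$$
There are at most $N_b$ terms, and $f\in C^{p-1}(C\epsilon b^\gamma)$ because $w^{p-1}=b^{\beta-\gamma}$. Lemma A.3(b) therefore gives $\chi\in C^p(C\epsilon)$. At $c=1/2$ every term in (14) is nonpositive, so
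$$
|\chi'(1/2)|\ge\frac{\epsilon b^\beta}{1+a}\,\tilde E\,\#\{j:\Delta_j\ge w\}. \tag{15}
$$

It remains to count these runs. Put $a_0=\tilde EB(t_2-)>0$. For an integer $Q$, call a run long if it has more than $Q$ cells, and short otherwise. We bound the total rise of three kinds of runs.

First, the long runs can be cut into at most $2N_b/Q$ intervals of length at most $Qb$. By the Cauchy–Schwarz inequality and Lemma A.3, their expected total rise is at most
$$
C\{Q^{-1}b^{-\gamma}(Qb)^\gamma\}^{1/2}=CQ^{-(1-\gamma)/2}.
$$
Since $\gamma<1$, we can fix $Q$ so that this is at most $a_0/4$.

Second, the short runs that are not interior lie within distance $Qb$ of $t_1$ or $t_2$. Outside these two end intervals, the expected rise is $\tilde E\{B(t_2-Qb)-B(t_1+Qb)\}$, which tends to $a_0$.

Third, the runs with rise below $w$ have expected total rise at most $w\tilde EN_b\le Cb^{\eta-\gamma}$, which tends to zero.

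For small $b$, the short interior runs with rise at least $w$ therefore have expected total rise at least $a_0/2$. Let $N^*$ be their number. The Cauchy–Schwarz inequality and Lemma A.3(c) give
$$
(a_0/2)^2\le C(Qb)^\gamma\,\tilde EN^*.
$$
Thus $\tilde EN^*\gtrsim b^{-\gamma}$, and (15) yields $|\chi'(1/2)|\gtrsim\epsilon b^{\beta-\gamma}$.

Take $b\asymp n^{-1/(2\beta+1-\gamma+\eta)}$, so that (12) is bounded. By (13), (2) and the two-point bound, the minimax regret is at least of order $b^{2(\beta-\gamma)}\asymp r_n$. $\square$

*Proof of Theorem 3.3*

Use (7) with $\nu=\nu_c$, and let $F_1=\{\sigma_1<\infty,T_0>\tau\}$. On $F_1$ we have $\int W=\int\nu_c=1$, because $\mathcal L$ contains the constants. Moreover, $W$ vanishes outside the set in Lemma A.3(a). By the Cauchy–Schwarz inequality,
$$
P(F_1)^2\le Cb^{1-\gamma}E\Big\{I(F_1)\int W^2\Big\}.
$$
Since $m/g$ is bounded below before death, $ED(c)^2\gtrsim b^{\gamma-1}$. Lemma A.1(a) gives the reverse inequality and a bounded mean, so $\operatorname{var}D(c)\asymp b^{\gamma-1}$.

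We also have $|D(c)|\le C/b$, and $b^{-2}/(nb^{\gamma-1})\to0$ by assumption. This gives Lindeberg's condition. By Chebyshev's inequality, it also gives $s_n^2/\operatorname{var}D(c)\to1$ in probability. The squared bias divided by the variance of $\mathbb P_nD(c)$ is $O(nb^{2\beta+1-\gamma})$, which tends to zero. $\square$

*Proof of Theorem 4.1*

Condition on the training sample and put $\rho=S_{01}/S_{01}^n$, so that $\rho(u)-1=\int_0^u\rho(\alpha_{01}^n-\alpha_{01})\,dt$. All time integrals below are restricted to $[0,\tau\wedge T_0)$. Conditioning on $\mathcal H_\tau$ gives
$$
ED_\nu^n-ED_\nu=E\int Wm\rho\,\frac{\alpha_{01}-\alpha_{01}^n}{\alpha_{01}^n}\,du+E\Big[\int Wm(\rho-1)\,du+W_\infty I(T_0>\tau)\{\rho(\tau)-1\}\Big].
$$
Insert the integral for $\rho-1$, change the order of integration and condition on $\mathcal H_u$. The right side becomes $E\int\rho(\alpha_{01}-\alpha_{01}^n)h\,du$. The augmentation integral has mean $E\int\rho(\alpha_{01}-\alpha_{01}^n)h_n\,du$. Hence $ED_\nu^{os}-ED_\nu=\mathrm{Rem}_n(c)$.

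The bounds on the two hazards give $E(D_\nu^{os})^2\le CE(\int W^2+W_\infty^2+\int h_n^2)$. The regret bound now follows from Lemma A.1 and (9).

Finally, Lemma A.1(b) gives $E\int|h|\le CE(\int|W|+|W_\infty|)\le Cb^{-\theta}$. For $h_n=0$, it follows that $|\mathrm{Rem}_n(c)|\le Cb^{-\theta}\|\alpha_{01}^n-\alpha_{01}\|_\infty$. Since $r_n=b^{2(\beta-\theta)}$, the last claim follows. $\square$
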